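\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bf]{caption}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\title{The Macro F1 Gap is a Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{a note}

\begin{document}
\maketitle

\begin{abstract}
Two different scores go by the name `macro F1'. Opitz and Burst showed that one is never below the other, and determined the supremum of their difference for every number of classes. In this note, we derive their theorem from a single observation: the difference is twice the covariance of two sequences, each confined to an interval of length one. The sharp bound, originally obtained by a class-by-class optimisation in several stages, then takes one line. We also show that the published condition for strict inequality can fail when a class has no true positives, and we give the condition that holds for all confusion matrices.
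\end{abstract}

\section{Introduction}
We give a short proof of the theorem of Opitz and Burst \cite{ob} that compares `averaged F1' with `F1 of averages'.\footnote{The names and symbols for the two scores are theirs. We know of no other proof of the sharp bound; the later overview \cite{opitz} refers back to \cite{ob} for it.}

\paragraph{Preliminaries} Let $C=\{1,\dots,n\}$ be the set of classes. The entry $m_{ij}$ of a confusion matrix $m\in\mathbb{N}_0^{n\times n}$ counts the examples of class $j$ that receive the prediction $i$. Write $b_i=\sum_j m_{ij}$ for the row sums and $c_i=\sum_j m_{ji}$ for the column sums. Class $i$ has precision, recall and F1 score
\begin{equation}
P_i=\frac{m_{ii}}{b_i},\qquad R_i=\frac{m_{ii}}{c_i},\qquad F1_i=\frac{2P_iR_i}{P_i+R_i}.
\end{equation}
Throughout, a quotient with denominator zero is read as zero. Let $K=\{i\in C: m_{ii}>0\}$. For $i\in K$, both $P_i$ and $R_i$ are positive and $P_i/R_i=c_i/b_i$. For $i\notin K$, both vanish.

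\paragraph{Averaged F1} The first score averages over the classes last:
\begin{equation}
\mathcal{F}_1=\frac1n\sum_i F1_i .
\end{equation}

\paragraph{F1 of averages} The second score averages over the classes first:\footnote{See, e.g., \cite{sl}. Uses of both scores are collected in \cite{ob,opitz}.}
\begin{equation}
\mathbb{F}_1=\frac{2\bar P\bar R}{\bar P+\bar R},\qquad\text{where}\quad \bar P=\frac1n\sum_iP_i,\quad \bar R=\frac1n\sum_iR_i .
\end{equation}

Below we state the theorem on $\Delta=\mathbb{F}_1-\mathcal{F}_1$ and the identity behind it, examine two small matrices, and compare the argument with the original one.

\section{Mathematical analysis}
\paragraph{Theorem} Let $n\geq1$ and $m\in\mathbb{N}_0^{n\times n}$.
\begin{enumerate}
\item $\mathbb{F}_1\geq\mathcal{F}_1$.
\item $\mathbb{F}_1>\mathcal{F}_1$ if and only if $P_i/R_i$ takes at least two values on $K$. The conditions
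\[
\text{(i) } \mathbb{F}_1>\mathcal{F}_1,\qquad
\text{(ii) } \exists i: P_i\neq R_i,\qquad
\text{(iii) } \exists i,j: P_i<R_i,\ P_j>R_j
\]
always satisfy (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii). They are equivalent if all $m_{ii}$ are positive or, more generally, if $\sum_{i\in K}b_i=\sum_{i\in K}c_i$.
\item
\[
\sup_{m\in\mathbb{N}_0^{n\times n}}\Delta=\frac{2}{n^2}\left\lfloor\frac{n^2}{4}\right\rfloor=
\begin{cases}
\frac12, & n\text{ even},\\[2pt]
\frac12-\frac1{2n^2}, & n\text{ odd}.
\end{cases}
\]
\end{enumerate}
Parts (1.) and (3.) are exactly those of \cite{ob}. Part (2.) necessarily differs: in \cite{ob}, conditions (i)--(iii) are stated to be equivalent for every matrix, and this is false. Section~\ref{sec:examples} shows that neither of the two implications can be reversed in general.

Part (1.) is read off from the last sum in the Lemma below.\footnote{As an inequality between real numbers, (1.) is the discrete form of Milne's inequality \cite{milne}, whose equality case (proportional sequences) is classical. The last sum in \eqref{eq:gap} is a weighted variance, and the Lemma of \cite{ob} writes the same variance as a sum over pairs. We do not rely on either result.} The appendix contains complete proofs of the Lemma, (2.) and (3.), none of which uses an outside result.

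\paragraph{Lemma} For any $m\in\mathbb{N}_0^{n\times n}$, put
\[
t_i=\frac{P_i}{P_i+R_i},\qquad t=\frac{\bar P}{\bar P+\bar R},\qquad d_i=(1-t)P_i-tR_i .
\]
Then $\sum_id_i=0$ and
\begin{equation}\label{eq:gap}
\frac n2\,\Delta=\sum_i t_id_i=\sum_i(P_i+R_i)(t_i-t)^2 .
\end{equation}

\noindent In words, $t_i$ measures how far class $i$ leans towards precision, and $t$ does the same for the classifier as a whole.
\begin{itemize}
\item The sum of squares shows when $\Delta$ vanishes: all classes in $K$ must lean by the same amount.
\item The sum $\sum_it_id_i$ shows how large $\Delta$ can be. Since the $d_i$ have mean zero, $\Delta/2$ is the covariance of the numbers $t_i\in[0,1]$ and $d_i\in[-t,1-t]$, and both intervals have length one.\footnote{Two $n$-tuples that each lie in an interval of length one have covariance at most $\lfloor n^2/4\rfloor/n^2$. This is the discrete Gr\"uss inequality of Biernacki, Pidek and Ryll-Nardzewski \cite{bpr}. Line \eqref{eq:bound} proves it in the form that we need. The first step there, keeping only the positive terms of a centred sequence, is a familiar device for such inequalities (cf.\ \cite{cs}).}
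\end{itemize}

\section{Numerical examples}\label{sec:examples}
Tables~\ref{tab:one} and~\ref{tab:two} show why (2.) has to be corrected. In both, every class occurs in the data and among the predictions, but class 2 is never predicted correctly.

\begin{table}[!htb]
\begin{minipage}{.5\linewidth}
\centering
\begin{tabular}{c|cc}
 & 1 & 2\\ \hline
1 & 1 & 2\\
2 & 1 & 0
\end{tabular}
\caption{$\mathbb{F}_1=\mathcal{F}_1=\frac15$}
\label{tab:one}
\end{minipage}%
\begin{minipage}{.5\linewidth}
\centering
\begin{tabular}{c|ccc}
 & 1 & 2 & 3\\ \hline
1 & 1 & 2 & 0\\
2 & 1 & 0 & 0\\
3 & 0 & 0 & 1
\end{tabular}
\caption{$\mathbb{F}_1=\frac8{17}$, $\mathcal{F}_1=\frac7{15}$}
\label{tab:two}
\end{minipage}
\end{table}

\paragraph{Unequal precision and recall, but no gap} In Table~\ref{tab:one} we have $P=(\frac13,0)$ and $R=(\frac12,0)$, while $\Delta=0$. So (ii) does not imply (i).

\paragraph{A gap, but no opposite biases} In Table~\ref{tab:two} we have $P=(\frac13,0,1)$ and $R=(\frac12,0,1)$. No class has $P_j>R_j$, while $\Delta=\frac1{255}$. So (i) does not imply (iii). The example also illustrates the Lemma: $t=\frac8{17}$, $(t_i)=(\frac25,0,\frac12)$ and $(d_i)=(-\frac1{17},0,\frac1{17})$ give $\sum_it_id_i=\frac1{170}=\frac32\Delta$.

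The argument in \cite[Appendix B]{ob} misses these cases because it takes $P_j-R_j$ to have the sign of $c_j-b_j$ for every class $j$. This is guaranteed only for $j\in K$.

\section{Discussion and conclusion}
Most of the work in \cite{ob} goes into the upper bound in (3.). There, $\Delta$ is first expanded over pairs of classes. Each $(P_i,R_i)$ is then moved to $(1,0)$ or $(0,1)$ by four operations: swapping the two coordinates, setting one of them to zero (in two cases), raising the other to one (by differentiation), and replacing $(0,0)$. Each operation needs its own calculation to show that $\Delta$ does not decrease.

The identity $\frac n2\Delta=\sum_it_id_i$, which is the contribution of this note, replaces all of this by two termwise estimates. It needs no separate treatment of zero denominators, and the parity of $n$ enters only when $k(n-k)$ is maximised over the integers. The same identity gives (1.) and the exact form of (2.): the two scores agree precisely when all classes with a true positive share one ratio of precision to recall.

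\newpage
\begin{appendices}

\section{Proof Lemma}
The definitions give, also when a denominator is zero,
\[
\tfrac12F1_i=(1-t_i)P_i,\qquad \tfrac12\mathbb{F}_1=(1-t)\bar P=t\bar R .
\]
The last equality says that $\sum_id_i=0$. From $P_i=t_i(P_i+R_i)$ we get $d_i=(P_i+R_i)(t_i-t)$ and $t_id_i=P_i(t_i-t)$. Hence
\[
\frac n2\,\Delta=\sum_i\big((1-t)P_i-(1-t_i)P_i\big)=\sum_iP_i(t_i-t)=\sum_it_id_i .
\]
Subtracting $t\sum_id_i=0$ turns this into $\sum_i(t_i-t)d_i=\sum_i(P_i+R_i)(t_i-t)^2$.\qed

\section{Proof Theorem 2.}
By \eqref{eq:gap}, $\Delta=0$ if and only if $t_i=t$ for all $i\in K$. In that case $P_i/R_i=t_i/(1-t_i)$ is constant on $K$. Conversely, if $P_i=\lambda R_i$ on $K$, then $\bar P=\lambda\bar R$, so $t_i=\lambda/(1+\lambda)=t$ for all $i\in K$. This proves the criterion.

(iii) $\Rightarrow$ (i): The two classes lie in $K$, and their ratios are on opposite sides of $1$.

(i) $\Rightarrow$ (ii): Two different ratios cannot both equal $1$.

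(ii) $\Rightarrow$ (iii): Here we assume $\sum_{i\in K}(c_i-b_i)=0$, which is automatic for $K=C$. On $K$, the term $c_i-b_i$ has the sign of $P_i-R_i$. By (ii) one term is non-zero, so both signs occur.\qed

\section{Proof Theorem 3.}
\paragraph{Upper bound} Let $A=\{i:d_i>0\}$ and $k=|A|$. Since $0\leq t_i\leq1$ and $-t\leq d_i\leq1-t$,
\begin{equation}\label{eq:bound}
\frac{n^2}{2}\,\Delta=n\sum_it_id_i\;\leq\; n\sum_{i\in A}d_i=\sum_{i\in A}\sum_{j\notin A}(d_i-d_j)\;\leq\; k(n-k)\;\leq\;\left\lfloor\frac{n^2}{4}\right\rfloor .
\end{equation}
The middle equality holds because $\sum_{j\notin A}d_j=-\sum_{i\in A}d_i$.

\paragraph{Sharpness} For $n=1$ we always have $\Delta=0$. For $n\geq2$, let $k=\lfloor n/2\rfloor$ and $z\in\mathbb{N}$. Take $m_{ii}=1$ for all $i$, $m_{ij}=z$ for $j\leq k<i$, and zeros elsewhere.\footnote{The limiting precision and recall values are those found in \cite{ob}. This matrix reaches them for both parities at once.} As $z\to\infty$,
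\[
(P_i,R_i)=\Big(1,\tfrac1{1+(n-k)z}\Big)\to(1,0)\quad(i\leq k),\qquad
(P_i,R_i)=\Big(\tfrac1{1+kz},1\Big)\to(0,1)\quad(i>k).
\]
Thus $\mathcal{F}_1\to0$ and $(\bar P,\bar R)\to(\frac kn,\frac{n-k}n)$, so $\Delta\to 2k(n-k)/n^2=2\lfloor n^2/4\rfloor/n^2$.\qed

\end{appendices}
\end{document}
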